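# SENSITIVITY OF INNER-ITERATION GMRES METHODS TO THE RELAXATION PARAMETER FOR LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how GMRES with SOR-type inner iterations depends on the relaxation parameter $\omega$, in exact arithmetic. In all our examples the inner iteration sweeps over $n$ linearly dependent unit vectors, and the nonzero singular values of the matrix are equal. First, any continuous family of finite nonincreasing convergence curves, indexed by $\omega$ in a compact subset of $(0,2)$, is approximated uniformly by a single problem. This holds for all numbers of inner iterations up to a given bound, with the nonzero eigenvalues of the preconditioned matrices arbitrarily close to one. Second, for Gaussian data and suitable matrices, the tuning procedure of Morikuni and Hayami selects with high probability a parameter whose outer iteration count is proportional to the rank, while every other candidate needs three iterations. Third, a problem can be solved in one step at one value of $\omega$ and make almost no progress in $c\sqrt n$ sweeps at another. For a fixed number of inner iterations, the order $\sqrt n$ is optimal for this class of matrices up to logarithmic factors.

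**Key words.** least squares problems, inner-outer iteration, GMRES method, SOR method, relaxation parameter, prescribed convergence, tight frame

**AMS subject classifications.** 65F08, 65F10, 65F20

## 1. Introduction

The least squares problem

$$\min_{x\in\mathbf R^n}\|b-Ax\|,\qquad A\in\mathbf R^{m\times n},\tag{1.1}$$

can be solved by the left- and right-preconditioned GMRES methods of [4], known as BA- and AB-GMRES. Morikuni and Hayami [7], [8] preconditioned them by $\ell$ SOR sweeps on the normal equations of the first kind (NR-SOR) and of the second kind (NE-SOR), respectively. In [8] they proved convergence without breakdown for any rank and any $\omega\in(0,2)$, assuming consistency for AB-GMRES. For BA-GMRES they also bounded the residual in terms of the radius of the eigenvalue cluster around 1 and the Jordan decomposition of the preconditioned matrix [8, Theorems 4.9 and 4.10].

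This theory does not say which $\omega$ to use. In practice, $\omega$ is chosen from $0.1,0.2,\dots,1.9$ by minimizing the residual of the inner iteration alone [8, Procedure 6.1]. This worked well in most tests. On the matrix lp_cre_aT, however, the tuned parameters $(\ell,\omega)=(10,1.7)$ took 1,931 outer iterations, while $(11,0.6)$ took 363 [8, Table 6.3]. We ask how large such a discrepancy can be, and whether the convergence curves for different $\omega$ are related at all.

For one unstructured system, the basic result is the following.

**Theorem 1.1** ([3]). *Given $f_0\ge\dots\ge f_{s-1}>0$ and $s$ nonzero complex numbers, there is a linear system of order $s$ with these eigenvalues whose GMRES residual norms are $f_0,\dots,f_{s-1}$.*

All such systems were parametrized in [1]. The closest work to ours is that of Matalon and Spillane [6], who prescribe several curves for one system by constructing a separate inner product or preconditioner for each additional curve. Restrictions that arise for tridiagonal Toeplitz matrices are studied in [2]. For inner-iteration preconditioning, Liao and Hayami [5] gave refined upper bounds involving eigenvalue clusters and eigenvectors.

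The constructions of [1], [3], [6] do not answer our question. Here the preconditioner is determined by $A$, and only one scalar changes from one curve to the next. Moreover, the inner iteration itself is insensitive to that scalar: changing $\omega$ alters the decrease of the squared residual in a sweep by a factor that is bounded independently of $A$ (section 2).

We show that the outer iteration has no such stability, even for normalized matrices with condition number $\kappa(A)=1$. Conjugate gradients on the normal equations solve these problems in one step.

1. Any continuous family of nonincreasing curves of finite length, over a compact set of values of $\omega$, is approximated by one problem with arbitrarily tight eigenvalue clusters (Theorem 4.2). Hence the Jordan decomposition in the bound of [8] cannot be replaced by any function of $\kappa(A)$.
2. For Gaussian data and finitely many values of $\omega$, the outer iteration counts (each at least three) and the ranking of the inner residuals can be prescribed independently, with high probability (Theorem 5.1). The tuning procedure can therefore lose a factor proportional to the rank, which is the largest possible order.
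3. For fixed $\ell$, the largest ratio of the iteration counts at two fixed parameter values, over this class of matrices, is $\sqrt n$ up to logarithmic factors (Theorems 6.1 and 6.2).

The first two results hold for all $\ell$ up to a given bound, and we do not estimate $n$ in them.

Section 2 expresses both methods through the matrix of one sweep. Section 3 constructs sweeps with a prescribed dependence on $\omega$. Sections 4, 5, and 6 prove the three results, and section 7 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $(\cdot,\cdot)$ for the inner product, and $\rho(\cdot)$ for the spectral radius. The number $\kappa(A)$ is the ratio of the largest to the smallest positive singular value. The $e_j$ are coordinate vectors, and $F\oplus0$ is $F$ padded with zero rows and columns. The set $\Omega\subset(0,2)$ is always compact and nonempty. All iterations start from zero.

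## 2. Inner-iteration GMRES in terms of one sweep

Let $A=[a_1,\dots,a_n]$ have unit columns, and write $A^{\mathsf T}A=L+I+L^{\mathsf T}$ with $L$ strictly lower triangular. Put

$$M=\omega^{-1}I+L,\qquad B=M^{-1}A^{\mathsf T},\qquad H=I-BA,\qquad \gamma=\frac{2-\omega}{\omega}.$$

The NR-SOR preconditioner is $B^{(\ell)}=\sum_{i<\ell}H^iB$. We define the *sweep matrix* of $A$ by

$$S=S(\omega)=(I-\omega a_na_n^{\mathsf T})\cdots(I-\omega a_1a_1^{\mathsf T}).$$

The following identities are standard.

**Lemma 2.1.** *We have $B^{(\ell)}=B\sum_{i<\ell}S^i$ and $AB^{(\ell)}=I-S^\ell$. For all $r\in\mathbf R^m$,*

$$\|r\|^2-\|Sr\|^2=\gamma\|Br\|^2.\tag{2.1}$$

*Proof.* Forward substitution for $z=Br$ gives $z_j=\omega(a_j,\,r-\sum_{i<j}z_ia_i)$. Hence $S=I-AB$ and $HB=BS$, which yield the first two identities. Since $M+M^{\mathsf T}=\gamma I+A^{\mathsf T}A$,

$$I-S^{\mathsf T}S=AM^{-\mathsf T}(M+M^{\mathsf T}-A^{\mathsf T}A)M^{-1}A^{\mathsf T}=\gamma B^{\mathsf T}B.\qquad\square$$

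Let primes refer to a second parameter $\omega'$. Then $M'-M=\frac12(\gamma'-\gamma)I$ and $\|M'^{-1}\|\le2/\gamma'$, so that

$$\|B'r\|\le(1+|\gamma'-\gamma|/\gamma')\,\|Br\|.$$

Together with (2.1), this is the insensitivity mentioned in section 1.

**Definition 2.2.** *A matrix $A\in\mathbf R^{m\times n}$ is tight if it has unit columns and $AA^{\mathsf T}=(n/m)I$.*

A tight matrix has rank $m$ and $\kappa(A)=1$. By (2.1), it also has $\|S\|<1$. With a tight $A$ and a vector $b\ne0$ we associate two iterations.

- **BA-GMRES** with $\ell$ NR-SOR sweeps is applied to (1.1). We put $r_k=b-Ax_k$. The method minimizes $\|B^{(\ell)}r_k\|$.
- **AB-GMRES** with $\ell$ NE-SOR sweeps is applied to the consistent system $A^{\mathsf T}x=A^{\mathsf T}b$, whose matrix has unit rows. We put $r_k=b-x_k$. The method minimizes the residual norm $\|A^{\mathsf T}r_k\|$.

In both cases the stopping test of [8] compares

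$$\|A^{\mathsf T}r_k\|/\|A^{\mathsf T}b\|=\|r_k\|/\|b\|$$

with $10^{-8}$. The left-hand side is unchanged if $(A,b)$ is replaced by $(UA,Ub)$, where $U$ has orthonormal columns. Our examples can thus be made rank-deficient and overdetermined for BA-GMRES, or rank-deficient and underdetermined for AB-GMRES.

Let $\mathcal P_k$ be the set of real polynomials $p$ with $\deg p\le k$ and $p(1)=1$. Put $\sigma(x)=(1+x+\dots+x^{\ell-1})/\ell$. For any real square matrix $F$ with $\|F\|\le1$ and any vector $b$, define

$$J(p)=\begin{cases}\|p(F^\ell)b\|^2&\text{for AB-GMRES},\\[2pt] \|y\|^2-\|Fy\|^2,\quad y=\sigma(F)p(F^\ell)b,&\text{for BA-GMRES}.\end{cases}\tag{2.2}$$

**Lemma 2.3.** *For tight $A$, both methods give $r_k=p(S^\ell)b$, where $p$ minimizes (2.2) over $\mathcal P_k$ with $F=S$. Both reach $r_k=0$ within $m$ steps.*

*Proof.* For BA-GMRES, $x_k=q(B^{(\ell)}A)B^{(\ell)}b$ with $\deg q<k$. Hence $Ax_k=(I-S^\ell)q(I-S^\ell)b$, and Lemma 2.1 gives $\|B^{(\ell)}r_k\|^2=\ell^2J(p)/\gamma$.

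For AB-GMRES, the preconditioner is $\hat B=A\sum_{i<\ell}H^iM^{-1}$, and $\hat BA^{\mathsf T}=I-S^\ell$. Hence $x_k=\hat Bq(A^{\mathsf T}\hat B)A^{\mathsf T}b=(I-S^\ell)q(I-S^\ell)b$, and $\|A^{\mathsf T}r_k\|^2=(n/m)J(p)$.

Finally, a multiple of the characteristic polynomial of $S^\ell$ belongs to $\mathcal P_m$, and both $A^{\mathsf T}$ and $B^{(\ell)}$ are injective. $\square$

We denote the minimized relative residual norm by $R_k=(J(p)/J(1))^{1/2}$. For both methods, the nonzero eigenvalues of the preconditioned matrix are those of $I-S^\ell$. They lie within $\rho(S)^\ell$ of 1.

We use the same definitions of $r_k$ and $R_k$ for a general pair $(F,b)$. The pair is *regular at step $k$* if the quadratic function $J$ has a positive definite Hessian on $\mathcal P_k$.

**Lemma 2.4.** *Regularity at step $k$ is an open condition on the Gram matrix $[(F^ib,F^jb)]_{0\le i,j\le(k+1)\ell}$. At regular pairs, the minimizer $p$, the minimum $J(p)$, and $\|r_k\|$ are continuous functions of this Gram matrix.*

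*Proof.* The coefficients of $J(p)$ and of $\|p(F^\ell)b\|^2$ are linear in the Gram matrix. The minimizer solves a linear system whose matrix is the Hessian. $\square$

By compactness, this continuity is uniform along a regular family that depends continuously on $\omega\in\Omega$. Padding $F$ and $b$ with zeros does not change the Gram matrix.

## 3. Sweeps with a prescribed dependence on the relaxation parameter

If $A_1$ and $A_2$ are tight with $m$ rows and have sweep matrices $S_1$ and $S_2$, then $[A_1,A_2]$ is tight and has sweep matrix $S_2S_1$. We can therefore build a sweep one factor at a time.

The basic factor consists of slowly turning vectors in a plane. This device is familiar from work on products of projections and on SOR; see, e.g., [9], [11]. We need it with exact tightness and uniformly in $\omega$.

**Lemma 3.1.** *There is a constant $C_\Omega$ with the following property. For every even $N\ge6$ and each function $\varphi\in\{1,-1,0,1-\omega\}$, some tight $2\times N$ matrix satisfies*

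$$\|S(\omega)-\operatorname{diag}(\varphi(\omega),0)\|\le C_\Omega/N,\qquad\omega\in\Omega.$$

*Proof.* The left-hand side never exceeds 2, so the estimate needs proof only for large $N$. Put $\zeta=1-\omega$, and note that $\max_\Omega|\zeta|<1$.

Let $R(t)$ be the rotation through $t$. For $\theta\in\{\pi,2\pi\}$, put $h=\theta/N$ and $a_j=R(jh)e_2$, $1\le j\le N$. These columns form a tight matrix for $N\ge3$, since $\sum_je^{2\mathrm ijh}=0$. Their sweep matrix is

$$S=R(\theta)X^N,\qquad X=\operatorname{diag}(1,\zeta)R(-h).$$

The matrix $X$ has trace $(1+\zeta)\cos h$ and determinant $\zeta$. Its eigenvalues are therefore $\mu_+=1+O(h^2)$ and $\mu_-=\zeta+O(h^2)$, uniformly on $\Omega$. The spectral projector for $\mu_+$ is

$$(X-\mu_-I)/(\mu_+-\mu_-)=\operatorname{diag}(1,0)+O(h).$$

Thus $X^N=\operatorname{diag}(1,0)+O(1/N)$. Since $R(\pi)=-I$ and $R(2\pi)=I$, this settles $\varphi=\pm1$.

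The tight matrix $[e_1,e_2]$ has sweep matrix $\zeta I$. For $\varphi=0$, repeat it $N/2$ times. For $\varphi=1-\omega$, follow it by the matrix for $\varphi=1$ with $N-2$ columns. $\square$

**Definition 3.2.** *A square matrix polynomial $F(\omega)$ with real coefficients is admissible if $\|F(\omega)\|\le1$ for all complex $\omega$ with $|1-\omega|=1$.*

We use the matrix Fejér–Riesz theorem [12]: a $d\times d$ trigonometric polynomial of degree at most $D$ that is positive semidefinite on the unit circle equals $G^*G$ there, for some $d\times d$ polynomial $G$ of degree at most $D$. The degree reduction in the next proof is the classical factorization of lossless filter banks [14].

**Lemma 3.3.** *Let $F$ be admissible, of order $d$ and degree at most $D$. Let $\Pi=I_d\oplus0\in\mathbf R^{3d\times3d}$. Then*

$$F(\omega)\oplus0=\Pi\,(I-\omega P_1)\cdots(I-\omega P_D)\,Q_1Q_2\,\Pi,\tag{3.1}$$

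*where the $P_i$ are real orthogonal projectors and $Q_1,Q_2$ are real symmetric orthogonal matrices.*

*Proof.* Regard $F$ as a polynomial in $\zeta=1-\omega$, and factor $I-F^*F=G^*G$ on $|\zeta|=1$. Write $G=G_1+\mathrm iG_2$, where $G_1,G_2$ have real coefficients. Since $F$ has real coefficients, $G_1-\mathrm iG_2$ is also a factor. Averaging the two factorizations gives $I-F^*F=G_1^*G_1+G_2^*G_2$. Hence

$$E=\begin{bmatrix}F\\G_1\\G_2\end{bmatrix}=\sum_{j=0}^DE_j\zeta^j$$

has real coefficients and satisfies $E^*E=I$ on the circle.

If $D\ge1$, the coefficient of $\zeta^D$ in this identity gives $E_0^{\mathsf T}E_D=0$. Let $P_1$ be the orthogonal projector onto the range of $E_D$. Then $E'=(I-P_1+\zeta^{-1}P_1)E$ is a polynomial of degree at most $D-1$ with orthonormal columns on the circle, and $E=(I-\omega P_1)E'$.

After $D$ such steps, a constant matrix with orthonormal columns remains. Complete it to an orthogonal matrix $Q$. The real normal form of $Q$ shows that $Q=Q_1Q_2$ with symmetric orthogonal factors, because a plane rotation is a product of two reflections. $\square$

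**Theorem 3.4.** *Let $F$ be admissible, of order $d$ and degree at most $D$. For every even $N\ge6$, there is a tight matrix with $6d$ rows and $3d(D+4)N$ columns such that*

$$\|S(\omega)-F(\omega)\oplus0\|\le C_\Omega(D+4)/N,\qquad\omega\in\Omega.$$

*Proof.* Each of the $D+4$ factors in (3.1) has the form $W=\sum_{i=1}^{3d}\varphi_iv_iv_i^{\mathsf T}$. Here the $v_i$ are orthonormal and independent of $\omega$, and $\varphi_i\in\{1,-1,0,1-\omega\}$.

Place the columns given by Lemma 3.1 for $\varphi_i$ in the plane of $\mathbf R^{3d}\oplus\mathbf R^{3d}$ with ordered basis $v_i\oplus0$, $0\oplus v_i$. These planes are mutually orthogonal and span the space, and each receives $N$ columns. The resulting matrix is tight, and its sweep matrix is within $C_\Omega/N$ of $W\oplus0$.

Concatenate these matrices, starting with the rightmost factor. All factors and all sweep matrices have norm at most 1 on $\Omega$, so the errors add. $\square$

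## 4. Prescribing the convergence curves for all relaxation parameters

An admissible polynomial is bounded on a complex disk, so it cannot vary freely on $\Omega$. However, any polynomial can occur in it after multiplication by a small constant. We use such a small term to couple one slowly decaying mode to $s$ faster modes. To remove the slow mode, GMRES needs a polynomial with large coefficients, and these magnify the coupling to order one.

The next lemma solves the minimization problem that arises in the limit.

**Lemma 4.1.** *Let $h_1,\dots,h_s$ be positive continuous functions on $\Omega$. Fix $\ell\ge1$, $1\le k\le s$, and $\nu\in\{1,2\}$. Put $\lambda_j=1-\tau^j$ with $0<\tau<1$. On the real polynomials of degree less than $k$, the function*

$$\Phi(q)=(1-q(1))^2+\sum_{j=1}^sh_j^2\,\sigma(\lambda_j)^{2\nu}q(\lambda_j^\ell)^2\tag{4.1}$$

*has a positive definite Hessian. As $\tau\to0$, its minimizer $q_*$ satisfies, uniformly on $\Omega$,*

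$$\Phi(q_*)=1-q_*(1)\longrightarrow\frac{\sum_{j\ge k}h_j^2}{1+\sum_{j\ge k}h_j^2}.$$

*Proof.* The Hessian is positive definite because the $s$ nodes $\lambda_j^\ell$ are distinct and have positive weights.

Let $\Delta$ be the minimum of the sum in (4.1) subject to $q(1)=1$. By homogeneity, $\min\Phi=\min_c[(1-c)^2+c^2\Delta]$. Hence $\Phi(q_*)=1-q_*(1)=\Delta/(1+\Delta)$. It remains to show that $\Delta\to\sum_{j\ge k}h_j^2$.

Write $q(x)=\tilde q(1-x)$, so that the constraint is $\tilde q(0)=1$. The nodes become $t_j=1-\lambda_j^\ell\sim\ell\tau^j$, and $\sigma(\lambda_j)\to1$. Let $L_0,\dots,L_{k-1}$ be the Lagrange basis for the nodes $0,t_1,\dots,t_{k-1}$. For $j\ge k$ and $1\le i<k$,

$$L_0(t_j)=\prod_{1\le a<k}\Bigl(1-\frac{t_j}{t_a}\Bigr)\to1,\qquad L_i(t_j)=\frac{t_j}{t_i}\prod_{\substack{1\le a<k\\a\ne i}}\frac{t_j-t_a}{t_i-t_a}\to0.$$

The choice $\tilde q=L_0$ gives $\Delta\le\sum_{j\ge k}h_j^2+o(1)$. In particular, the constrained minimizer has bounded values at all nodes, since the $h_j$ are bounded away from zero. Lagrange interpolation then shows that its values at $t_k,\dots,t_s$ tend to 1. This gives the matching lower bound. All estimates are uniform on $\Omega$. $\square$

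We can now prove the first main result.

**Theorem 4.2.** *Let $1\ge f_1\ge\dots\ge f_s\ge0$ be continuous functions on $\Omega$, let $\ell_0\ge1$, and let $\varepsilon>0$. For each of the two methods, there exist a tight matrix $A$ and a vector $b$ such that*

$$\rho(S(\omega))\le\varepsilon\qquad\text{and}\qquad|R_k-f_k(\omega)|\le\varepsilon$$

*for all $\omega\in\Omega$, $1\le\ell\le\ell_0$, and $1\le k\le s$. For BA-GMRES, in addition,*

$$\left|\frac{\|A^{\mathsf T}r_k\|}{\|A^{\mathsf T}b\|}-f_k(\omega)^2\right|\le\varepsilon.$$

*Proof.* We make four successive approximations. In each, the error can be made arbitrarily small, uniformly in $\omega$, $\ell$, and $k$, once the earlier choices are fixed.

*Step 1: polynomial data.* After a small perturbation, we may assume $1>f_1>\dots>f_s>0$. Define $h_j>0$ by

$$\sum_{j\ge k}h_j^2=\frac{f_k^2}{1-f_k^2},\qquad1\le k\le s.$$

By the Weierstrass theorem, after another small perturbation of the $f_k$, we may assume that the $h_j$ are real polynomials, positive on $\Omega$. Take $\nu=1$ for AB-GMRES and $\nu=2$ for BA-GMRES. By Lemma 4.1, we can fix $\tau$ so that $\Phi(q_*)=1-q_*(1)$ is as close to $f_k^2$ as we wish.

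*Step 2: a model of order $s+1$.* Index the coordinates from 0. For small $\eta>0$, put

$$F(\omega)=\begin{bmatrix}\lambda_0&0\\u(\omega)&\Lambda\end{bmatrix},\qquad \lambda_0=1-\eta,\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s),\qquad b=e_0,$$

where

$$u_j=\eta h_j\quad\text{for AB-GMRES},\qquad u_j=\eta h_j\sqrt{\frac{2\eta}{1-\lambda_j^2}}\quad\text{for BA-GMRES}.$$

For a complex vector $y=y_0\oplus y'$, the Cauchy–Schwarz inequality gives

$$\|uy_0+\Lambda y'\|^2\le(\|u\||y_0|+\lambda_s\|y'\|)^2\le\frac{\|u\|^2}{1-\lambda_s^2}|y_0|^2+\|y'\|^2.$$

On the circle $|1-\omega|=1$ we have $\|u\|^2=O(\eta^2)$, whereas $1-\lambda_0^2\ge\eta$. Hence $F$ is admissible for small $\eta$.

For any polynomial $\pi$, the vector $\pi(F)b$ has components

$$\pi(\lambda_0)\qquad\text{and}\qquad u_j\,\frac{\pi(\lambda_j)-\pi(\lambda_0)}{\lambda_j-\lambda_0},\quad1\le j\le s.\tag{4.2}$$

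Parametrize $\mathcal P_k$ by $p(x)=1-(1-x)q(x)/(\ell\eta)$ with $\deg q<k$, and take

$$\pi(x)=p(x^\ell)=1-\eta^{-1}(1-x)\sigma(x)q(x^\ell).$$

For fixed $q$, as $\eta\to0$,

$$\pi(\lambda_0)\to1-q(1),\qquad\eta\,\frac{\pi(\lambda_j)-\pi(\lambda_0)}{\lambda_j-\lambda_0}\to\sigma(\lambda_j)q(\lambda_j^\ell).\tag{4.3}$$

For AB-GMRES, it follows that $J(p)\to\Phi(q)$.

For BA-GMRES, apply (4.2) to $\sigma\pi$. The vector $y=\sigma(F)\pi(F)b$ satisfies

$$y_0\to1-q(1),\qquad y_j\sqrt{\frac{1-\lambda_j^2}{2\eta}}\to h_j\,\sigma(\lambda_j)^2q(\lambda_j^\ell).$$

Also $(Fy)_0=\lambda_0y_0$ and $(Fy)_j=\lambda_jy_j+O(\eta^{3/2})$. Hence $J(p)/(2\eta)\to\Phi(q)$.

In both cases, the coefficients of these quadratic functions of $q$ converge uniformly on $\Omega$. Since $\Phi$ has a positive definite Hessian, the model is regular for small $\eta$, and the minimizers converge uniformly to $q_*$. As $\Phi(0)=1$, we obtain $R_k^2\to\Phi(q_*)$. For BA-GMRES, (4.2) and (4.3) also give $r_k\to(1-q_*(1))e_0$, because $u=O(\eta^{3/2})$. Fix a sufficiently small $\eta$.

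*Step 3: clustering the eigenvalues.* Let $Z$ be the nilpotent shift of order $K$, and let $\mathbf 1\in\mathbf R^K$ be the vector of ones. Put

$$\tilde F=F\otimes Z,\qquad\tilde b=b\otimes\mathbf 1/\sqrt K.$$

Then $\tilde F$ is admissible, and it is nilpotent for every $\omega$. For $i,j\le K$,

$$(\tilde F^i\tilde b,\tilde F^j\tilde b)=\Bigl(1-\frac{\max\{i,j\}}K\Bigr)(F^ib,F^jb).$$

By Lemma 2.4, we can fix $K$ so large that $(\tilde F,\tilde b)$ is regular and its relative residual norms are as close to those of $(F,b)$ as we wish.

*Step 4: realization.* Apply Theorem 3.4 to $\tilde F$, and take the vector $\tilde b\oplus0$. As $N\to\infty$, the relative residual norms converge uniformly to those of $(\tilde F,\tilde b)$, by Lemmas 2.3 and 2.4. Moreover, $\rho(S(\omega))\to0$ uniformly, since the spectral radius is uniformly continuous on bounded sets of matrices of fixed order. $\square$

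Take $f_1=\dots=f_s=1$. For any given $k$, $\ell$, $\omega$, and $\rho_0>0$, the supremum of $R_k$ over the problems with tight $A$ and $\rho(S)\le\rho_0$ is then equal to 1. Thus no nontrivial residual bound can depend only on $k$, $\ell$, $\omega$, $\kappa(A)$, and a positive bound on the cluster radius.

## 5. Random data and automatic parameter tuning

Theorem 4.2 uses a special vector $b$, while the overdetermined experiments in [8] use random ones. We now show that the iteration counts can still be prescribed for random $b$.

The tuning procedure [8, Procedure 6.1] runs the inner iteration alone on the given problem, with iterates $z^{(0)}=0,z^{(1)},\dots$. It has two stages. The first sets $\omega=1$ and selects the smallest $\ell\ge1$ with

$$\|z^{(\ell)}-z^{(\ell-1)}\|_\infty\le0.1\,\|z^{(\ell)}\|_\infty.\tag{5.1}$$

The second scans $\omega=1.9,1.8,\dots,0.1$ and selects the first minimizer of the residual norm after $\ell$ sweeps. For both of our iterations, this norm is a fixed multiple of $\|S(\omega)^\ell b\|$.

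**Theorem 5.1.** *For every $\varepsilon>0$ there is $s_0$ with the following property. Let $s\ge s_0$ and $\ell_0\ge1$. Let $\omega_1,\dots,\omega_t\in(0,2)$ be distinct and listed in any order, and let $k_1,\dots,k_t\in\{3,\dots,s\}$. Then there is a tight matrix of rank $m=24s$ such that, for a standard normal $b\in\mathbf R^m$, with probability at least $1-\varepsilon$, the following hold for both methods and all $\ell\le\ell_0$.*

1. *At each $\omega_i$, we have $\|r_k\|>\|b\|/3$ for $k<k_i$, and $\|r_{k_i}\|<\varepsilon\|b\|$.*
2. *$\|S(\omega_1)^\ell b\|<\dots<\|S(\omega_t)^\ell b\|$.*
3. *If 1 is among the $\omega_i$, the first stage of the tuning procedure selects two inner iterations.*

*Proof.* For $\xi>0$, let $\varphi_1,\dots,\varphi_s$ be the polynomials of degree less than $t$ with

$$\varphi_j(\omega_i)=\xi^{\,t+1-i}\min\{j,k_i-2\}.$$

For small $\xi$, they are bounded by $1/2$ on the disk $|1-\omega|\le1$. For $0\le\eta<1/2$, the matrix

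$$F(\omega)=\operatorname{diag}\bigl((1-\eta)I_{3s},\varphi_1(\omega),\dots,\varphi_s(\omega)\bigr)$$

is then admissible. Theorem 3.4 gives sweep matrices of order $24s$ that converge to $\hat F=F\oplus0$ at every $\omega_i$ as $N\to\infty$. We choose $s_0$, $\xi$, $\eta$, and $N$ in this order, and allow five failure events of probability at most $\varepsilon/5$ each.

Let $b'$ consist of the first $3s$ components of $b$. Since $\|b'\|^2/\|b\|^2\to1/8$ in probability as $s\to\infty$, we can choose $s_0$ so that $\|b'\|>\|b\|/3$ with probability at least $1-\varepsilon/5$.

We first treat assertion 3. Suppose that $S=S(1)$ tends to the projector $I_{3s}\oplus0$. For NR-SOR, (2.1) gives

$$\|z^{(2)}-z^{(1)}\|^2=\|BSb\|^2=\|Sb\|^2-\|S^2b\|^2\to0,$$

while the first component of $z^{(1)}$ is the standard normal variable $(a_1,b)$. For NE-SOR, $z^{(2)}-z^{(1)}=S(I-S)b\to0$, while the last component of $z^{(1)}=(I-S)b$ tends to $b_m$. In both cases, with probability tending to 1, the test (5.1) fails for $\ell=1$ and holds for $\ell=2$. Hence assertion 3 fails with probability at most $\varepsilon/5$ whenever $\xi$, $\eta$, and $1/N$ are sufficiently small.

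Next, we have

$$\|\hat F(\omega_i)^\ell b\|^2=(1-\eta)^{2\ell}\|b'\|^2+\xi^{\,2\ell(t+1-i)}c_{i\ell}(b),$$

where $c_{i\ell}(b)>0$ almost surely and does not depend on $\xi$ or $\eta$. Fix $\xi$ so small that assertion 2 holds for $\hat F$ with probability at least $1-\varepsilon/5$. This event does not depend on $\eta$.

The diagonal matrix $\hat F(\omega_i)$ has exactly $k_i$ distinct eigenvalues, namely $1-\eta$ and $k_i-1$ numbers in $[0,1/2]$. For both methods,

$$J(p)=\sum_\lambda w_\lambda\,p(\lambda^\ell)^2,$$

where the sum is over these eigenvalues, and almost surely $w_\lambda>0$ for every $\lambda<1$.

If $\eta=0$, there are $k_i-1$ such nodes. The pair $(\hat F,b)$ is then regular at every step $k<k_i$, and $p(1)=1$ gives $\|r_k\|\ge\|b'\|$. If $\eta>0$, there are $k_i$ such nodes. The pair is then regular through step $k_i$, and $r_{k_i}=0$.

Lemma 2.4 applies to almost every $b$, and almost sure convergence implies convergence in probability. We can therefore fix $\eta>0$ so that assertion 1 holds for $\hat F$, at an additional cost of at most $\varepsilon/5$ in probability. For the same reason, the strict inequalities in assertions 1 and 2 pass from $\hat F$ to $S$ for large $N$, at a final cost of at most $\varepsilon/5$. $\square$

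**Corollary 5.2.** *Let $\omega_*\in\{0.1,0.2,\dots,1.9\}$ and $\varepsilon>0$. For every sufficiently large $s$, there is a tight matrix of rank $24s$ such that the following holds for both methods, with probability at least $1-\varepsilon$ over a standard normal $b$. The tuning procedure returns $(\ell,\omega)=(2,\omega_*)$, and the tolerance $10^{-8}$ is first met at outer iteration $s$. With $\ell=2$ and any of the other eighteen values of $\omega$, it is met at outer iteration 3.*

*Proof.* We may assume $\varepsilon\le10^{-8}$. List the grid by nondecreasing distance from $\omega_1=\omega_*$. Apply Theorem 5.1 with $\ell_0=2$, $k_1=s$, and $k_i=3$ for $i>1$. Along the scan, the inner residual decreases strictly up to $\omega_*$ and increases strictly afterwards. $\square$

The loss factor is $\operatorname{rank}A/72$. By Lemma 2.3, no choice of $\omega$ can lose more than a factor $\operatorname{rank}A$.

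In Theorem 5.1 the eigenvalues are not clustered around 1. For AB-GMRES and large $k_i$, the next bound shows that this is unavoidable.

**Proposition 5.3.** *Let $A$ be tight, let $\rho=\rho(S)$, and let $b$ be standard normal. Then AB-GMRES satisfies*

$$\mathbf E\|r_k\|^2\le\frac{1+\rho^\ell}{1-\rho^\ell}\cdot\frac{\mathbf E\|b\|^2}{k+1}.$$

*Proof.* Put $X=S^\ell$ and $p(x)=(1+x+\dots+x^k)/(k+1)$. By the dilation theorem [13], there is a unitary operator $U$ on a larger space whose nonnegative powers compress to those of the contraction $X$. Hence

$$\|r_k\|^2\le\|p(X)b\|^2\le\|p(U)b\|^2=\frac1{(k+1)^2}\sum_{i,j=0}^k(X^{|i-j|}b,b).$$

Take expectations, use $\mathbf E(X^jb,b)=\operatorname{tr}X^j\le m\rho^{\ell j}$, and sum the geometric series. $\square$

## 6. The largest gap in terms of the problem size

The preceding constructions may need very many columns. We now determine, up to logarithmic factors, how large a gap is possible with $n$ columns.

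### 6.1. Lower bound

**Theorem 6.1.** *Let $\omega_0\in(0,2)\setminus\Omega$ and $0<\varepsilon<1$. There is a constant $C=C(\Omega,\omega_0,\varepsilon)$ such that, for every $d\ge1$, some tight matrix with $n\le Cd^2$ columns and some $b\ne0$ have the following properties.*

1. *At $\omega_0$, both methods give $r_1=0$, for every $\ell$.*
2. *At every $\omega\in\Omega$, we have $\|p(S(\omega))b\|\ge(1-\varepsilon)\|b\|$ for all $p\in\mathcal P_d$. In particular, both methods give $\|r_k\|\ge(1-\varepsilon)\|b\|$ whenever $k\ell\le d$.*

*Proof.* Let $c=\frac12\operatorname{dist}(\omega_0,\Omega)$, and let $0<\alpha\le1/8$ be a constant to be chosen below. Put

$$\eta=\alpha/d,\qquad\delta=\alpha\eta,\qquad u(\omega)=\tfrac12\sqrt\eta\,(\omega-\omega_0).$$

Define $F(\omega)$ on the basis $e_0,\dots,e_d$ by

$$Fe_0=(1-\eta)e_0+ue_1,\qquad Fe_j=(1-2\eta)e_{j+1}\quad(1\le j<d),\qquad Fe_d=0.$$

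Its columns are orthogonal, and $|u|^2\le\eta$ for $|1-\omega|\le1$. Hence $F$ is admissible, of degree 1. Theorem 3.4 gives a tight matrix with $O(d/\delta)=O(d^2/\alpha^2)$ columns and $\|S-F\oplus0\|\le\delta$ on $\Omega\cup\{\omega_0\}$. From now on we write $F$ for $F\oplus0$.

*Choice of $b$.* Split off the coordinate $e_0$ and write

$$S(\omega_0)=\begin{bmatrix}a&g_1^{\mathsf T}\\g_2&S'\end{bmatrix}.$$

Here $|a-1+\eta|$, $\|g_1\|$, and $\|g_2\|$ are at most $\delta$, and $\|S'\|\le1-2\eta+\delta$. For real $\lambda$ with $|\lambda-1+\eta|\le\eta/2$, we have $\|(\lambda I-S')^{-1}\|\le4/\eta$. On this interval, the function

$$\lambda-a-g_1^{\mathsf T}(\lambda I-S')^{-1}g_2$$

differs from $\lambda-1+\eta$ by at most $\delta+4\delta^2/\eta<\eta/2$. It therefore has a zero $\lambda$ there. The vector $b=1\oplus(\lambda I-S')^{-1}g_2$ satisfies

$$S(\omega_0)b=\lambda b,\qquad(b,e_0)=1,\qquad\|b-e_0\|\le4\alpha.$$

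Since $0<\lambda<1$, assertion 1 follows.

*The other parameters.* Let $\omega\in\Omega$ and $w=(I-S(\omega))b$. We have $F(\omega)-F(\omega_0)=ue_1e_0^{\mathsf T}$ and $\|b\|\le\sqrt5/2$. Hence

$$\|w+ue_1\|\le(1-\lambda+2\delta)\|b\|\le2\eta.\tag{6.1}$$

Write $p(x)=1-(1-x)q(x)$ with $q(x)=\sum_{i<d}q_ix^i$, and put $|q|=(\sum_iq_i^2)^{1/2}$. We may assume $q\ne0$. Then $p(S)b=b-v$, where $v=q(S)w$. We compare $v$ with

$$v_0=-u\,q(F)e_1=-u\sum_{i<d}q_i(1-2\eta)^ie_{i+1}.$$

This vector is orthogonal to $e_0$. Since $(1-2\eta)^d\ge1-2\alpha\ge3/4$, it satisfies

$$\|v_0\|\ge\tfrac34c\sqrt\eta\,|q|.\tag{6.2}$$

Telescoping gives

$$(q(S)-q(F))e_1=\sum_{j=0}^{d-2}S^j(S-F)\sum_{i>j}q_iF^{i-j-1}e_1.$$

Each inner sum has orthogonal terms and norm at most $|q|$. The whole expression thus has norm at most $d\delta|q|=\alpha^2|q|$. Using also $\|q(S)\|\le\sqrt d\,|q|$, (6.1), and (6.2), we obtain

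$$\|v-v_0\|\le\bigl(2\eta\sqrt d+\alpha^2\sqrt\eta\bigr)|q|\le3\sqrt{\alpha\eta}\,|q|\le\frac{4\sqrt\alpha}{c}\|v_0\|.$$

As $v_0\perp e_0$ and $\|b-e_0\|\le4\alpha$, the angle between $v$ and $b$ tends to $\pi/2$ as $\alpha\to0$, uniformly in $d$, $q$, and $\omega\in\Omega$. Choose $\alpha$, depending only on $c$ and $\varepsilon$, so that its sine is at least $1-\varepsilon$. Then $\|b-v\|\ge(1-\varepsilon)\|b\|$. $\square$

Assertion 2 covers every polynomial in $\mathcal P_d$. It therefore also applies when the method is restarted or when $\ell$ varies between outer iterations, as long as the residual is a polynomial of degree at most $d$ in $S(\omega)$ applied to $b$.

### 6.2. Upper bound

The order $\sqrt n$ is nearly the largest possible. To show this, we combine finite termination with the triangular truncation argument of [10], [11].

**Theorem 6.2.** *For every $\omega\in(0,2)$ there is a constant $C_\omega$ with the following property. For every tight matrix with $n\ge2$ columns, all $b$ and $\ell$, and $0<\varepsilon<1$, both methods reach $\|r_k\|\le\varepsilon\|b\|$ at some step*

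$$k\le C_\omega\sqrt{n\ln(n/\varepsilon)}\,\ln n.$$

*Proof.* Put $\beta=n/m=\|A\|^2$, so that $1\le\beta\le n$. Repeated bisection writes $L$ as a sum of $\lceil\log_2n\rceil$ matrices, each made of submatrices of $A^{\mathsf T}A$ with disjoint rows and disjoint columns. Hence $\|M\|\le\omega^{-1}+\beta\lceil\log_2n\rceil$. By (2.1) and $\|Br\|\ge\sqrt\beta\,\|r\|/\|M\|$,

$$g:=1-\|S\|\ge\frac{\gamma\beta}{2\|M\|^2}\ge\frac{c_\omega}{\beta\ln^2n}$$

for some $c_\omega>0$.

Compare the minimizing polynomial with $p(x)=x^k$. For AB-GMRES, this gives $\|r_k\|\le e^{-gk}\|b\|$. For BA-GMRES, Lemma 2.1 gives

$$\|B^{(\ell)}\|\le\gamma^{-1/2}g^{-1},\qquad g\|r\|\le\|(I-S^\ell)r\|\le\sqrt\beta\,\|B^{(\ell)}r\|,$$

and so $\|r_k\|\le\sqrt{\beta/\gamma}\,g^{-2}e^{-gk}\|b\|$.

In both cases, $C'_\omega(n/m)\ln^2n\,\ln(n/\varepsilon)$ steps suffice, for some constant $C'_\omega$. By Lemma 2.3, $m$ steps also suffice. The smaller of these two numbers is at most their geometric mean. $\square$

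## 7. Conclusions

The theory of [8] guarantees that GMRES with SOR-type inner iterations terminates for every $\omega\in(0,2)$. We have shown that perfect conditioning and tightly clustered eigenvalues add no dimension-independent rate to this guarantee. Up to arbitrarily small errors, they also impose no relation between the convergence curves for different values of $\omega$. Tuning by the inner residual can lose a factor proportional to the rank, even for Gaussian data. For tight matrices and fixed $\ell$, the largest ratio of iteration counts between two fixed parameter values is $\sqrt n$ up to logarithmic factors.

These are worst-case results in exact arithmetic, and they do not conflict with the good performance reported in [8]. The examples rely on linearly dependent columns, since a tight matrix of full column rank is orthogonal. We have not determined the logarithmic factors in section 6, or the smallest $n$ for which Theorems 4.2 and 5.1 hold.
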